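\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\sX}{\mathsf X}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
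\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Diag}{Diag}

\title{\sffamily Optimization by Reparametrization in the Matrix Case:\\
Overparameterized Gradient Flow Can Fail\\ on a Strongly Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterization is expected to make nonconvex training behave like convex optimization. A basic test is the factorization $X=UU^\top$ of an $n\times n$ matrix, with $U$ of width $m\ge n$. For a convex loss it has no spurious local minima, and gradient flow started at full rank is known to find a global minimizer provided that it converges. We show that this proviso cannot be removed. For $n=6$ we construct a smooth strongly convex loss, arbitrarily close to least squares but not analytic, which neither gradient flow nor gradient descent with small steps minimizes from an open set of initializations. The trajectories circle forever along a family of strict saddles. The open set can contain any prescribed compact set of positive definite matrices, with a loss that depends on this set and need not be close to least squares. Hence failure can have probability arbitrarily close to one under Gaussian initialization, at all widths $m\ge6$ at once, and it persists in the mean-field limit. The cause is a pair of vanishing eigenvalues with different time warps. A single vanishing eigenvalue cannot produce it. We also give an exact least squares problem on which the cyclic incremental gradient method fails for every small step size, from an open set that depends on the step size.
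\end{abstract}

\section{Introduction}

A learning problem is often convex in the model and nonconvex only in the variables used to train it. One starts from a convex loss $\cL$, writes the model as $\beta=q(\theta)$, and runs a gradient method on $\cL\circ q$. For several maps $q$ the benefits of convexity survive, because $\beta$ follows a time-warped mirror flow
\begin{equation}\label{eq:gmf}
\frac{d}{dt}\nabla F(\beta)=-G(\beta)\nabla\cL(\beta),
\end{equation}
with $F$ convex and $G$ a positive scalar. Under conditions on $F$, $G$ and the initialization, Vega, Molinari, Rosasco and Villa \cite{vega} prove that this flow converges to a minimizer of a general convex loss, with rate $O(1/t)$ in value. In their applications $\beta$ is a vector, and they leave the matrix case for future work.

The simplest matrix reparameterization is $X=UU^\top$. Let $\cL$ be convex on the space $\Sy^n$ of symmetric matrices, and consider
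$$
\min_{U\in\RR^{n\times m}}f(U),\qquad f(U):=\tfrac12\cL(UU^\top),\qquad m\ge n.
$$
This is the fully overparameterized Burer--Monteiro factorization \cite{burer}. It is also a two-layer network with $m$ quadratic neurons. Gradient flow is $\dot U=-\nabla\cL(UU^\top)U$. Whatever the width, it induces the equation
\begin{equation}\tag{GF}\label{GF}
\dot X=V_\cL(X):=-\nabla\cL(X)X-X\nabla\cL(X),
\end{equation}
and gradient descent with step size $\eta$ induces
\begin{equation}\tag{GD}\label{GD}
X_{k+1}=(I-\eta\nabla\cL(X_k))\,X_k\,(I-\eta\nabla\cL(X_k)).
\end{equation}
The vector theory suggests two questions.
\begin{itemize}
\item If $X_0$ is positive definite, does the loss tend to its minimum? Is this true at least for almost every initialization?
\item Is there a rate that depends only on the initialization, the minimizer, and the convexity and smoothness constants of $\cL$?
\end{itemize}

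There are good reasons to expect positive answers. Every critical point of $f$ is a global minimizer or a strict saddle \cite{journee}. Gradient descent almost never converges to a strict saddle \cite{lee,panageas}. In the mean-field theory of wide networks, a well-spread initialization can converge only to a global minimizer \cite{chizat}. These results leave open what happens to a trajectory that does not converge. We show that both questions have negative answers, even for strongly convex losses. The following example describes the mechanism.

\begin{example}[Two time warps]\label{ex:clocks}
Let two positive variables obey
$$
\frac{d}{dt}\log x_\pm=-G_\pm(\vp)\,p_\pm(\vp),\qquad
p_\pm=-(1\pm7\cos2\vp),\qquad G_\pm=\tfrac43(2\mp\cos2\vp).
$$
This has the form \eqref{eq:gmf} with the entropy as mirror function and $p_\pm$ as partial derivatives of the loss, except that each variable has its own time warp. Since $p_++p_-=-2$, increasing both variables equally lowers the loss. With a common warp, the product $x_+x_-$ would grow. However, each $G_\pm p_\pm$ has mean $2$. If $\vp$ turns at constant speed, both variables decay exponentially, although at every instant at least one of them is increasing.
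\end{example}

In our construction $x_\pm$ are comparable to the two smallest eigenvalues of $X$, and $\vp$ is an angle describing their eigenvectors. Our results are the following. All the counterexamples have $n=6$.
\begin{itemize}
\item We construct a smooth strongly convex loss, arbitrarily close to least squares, for which gradient flow and gradient descent with small steps approach a suboptimal closed curve from an open set of initializations (Theorem~\ref{T:main}). Exactly two eigenvalues vanish, which is the least possible number for the flow (Proposition~\ref{P:positive}).
\item For any compact set of positive definite initializations, we construct a smooth strongly convex loss with the same behavior on the whole set (Theorem~\ref{T:compact}). It follows that failure can occur with high probability under Gaussian initialization and in the mean-field limit. It also follows that no rate of the above kind exists, even among analytic losses.
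\item We give an exact least squares problem with four batches on which the cyclic incremental gradient method stays near strict saddles forever. This holds for every small step size, on an open set of initializations that depends on it (Theorem~\ref{T:cyclic}).
\end{itemize}

Section~\ref{S:main} states the main results. Section~\ref{S:networks} applies them to wide networks, Section~\ref{S:cyclic} treats least squares, and Section~\ref{S:conclusion} lists open questions. The appendices contain the geometric preliminaries, the quadratic loss on which all the constructions rest, and the proofs.

\subsection{Related work}

\noindent\textbf{Mirror flows and time warps.}
Commuting parameterizations induce mirror flows, and $UU^\top$ is not commuting \cite{li22}. For commuting measurements and an initialization proportional to the identity, the matrix flow reduces to the diagonal case \cite{gunasekar}. Azulay et al.\ \cite{azulay} used time warping to treat fully connected linear networks, and noted that different neurons require different warps. The convergence theory for a single warp is in \cite{vega}.

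\medskip\noindent\textbf{Matrix factorizations.}
For general smooth convex losses, factored gradient descent has local convergence guarantees \cite{bhojanapalli}. Results from small initialization are available for least squares under restricted isometry assumptions \cite{lima,stoger}. For untied factors $W_2W_1$, Zhang and Peyr\'e \cite{zhang} prove global exponential convergence under a spectral condition on the initialization.

\medskip\noindent\textbf{Wide networks.}
Chizat and Bach \cite{chizat} prove global optimality of the mean-field flow for homogeneous models, assuming that it converges. The extension beyond homogeneity in \cite{petit} keeps this assumption. Corollary~\ref{C:meanfield} shows that global optimality can fail without it.

\medskip\noindent\textbf{Avoidance of saddles.}
The initializations from which gradient descent with a small step converges to a strict saddle form a null set, even if the saddles are not isolated \cite{lee,panageas}. Escape can take a time exponential in the dimension \cite{du}, and additive perturbations remove this slowdown \cite{jin}. In our example the dimension is fixed and escape never happens. Sufficiently strong multiplicative noise can make a saddle attracting \cite{chen}. Our dynamics are deterministic, and the steps are arbitrarily small.

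\medskip\noindent\textbf{Nonconvergent trajectories.}
Bounded gradient trajectories of analytic functions converge \cite{loja}. Smooth counterexamples with a spiral valley are classical \cite{curry,palis,absil}, and we borrow that device. Bolte and Pauwels \cite{bolte} give convex problems on which several methods have nonconvergent iterates. Here the values also fail to reach the minimum. For non-gradient systems it is well known that a cycle of saddles can attract \cite{may}, and that transverse stability is governed by averaged growth rates \cite{ashwin}. We realize this behavior in the gradient flow of a factorized strongly convex loss.

\section{Global existence and asymptotic behavior}\label{S:main}

We write $\Sy^n_+$ and $\Sy^n_{++}$ for the positive semidefinite and positive definite matrices. We work under favorable hypotheses.

\begin{assumption}\label{Ass}\
\begin{enumerate}[label=A\arabic*]
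\item\label{A1} The loss $\cL\colon\Sy^n\to\RR$ is $C^\infty$, and $\mu\,\mathrm{Id}\preceq\nabla^2\cL\preceq\Lambda\,\mathrm{Id}$ on $\Sy^n$ for some $0<\mu\le\Lambda$.
\item\label{A2} Its minimizer $X_*$ is positive definite. We set $\cL^*=\cL(X_*)$.
\item\label{A3} The width satisfies $m\ge n$, and $X_0=U_0U_0^\top$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{remark}\label{R:saddle}
Under \ref{A1}, ordinary gradient flow on $\cL$ converges exponentially. The factorization adds only strict saddles. Indeed, let $U$ be a critical point of $f$ with $X=UU^\top\ne X_*$, and put $D=\nabla\cL(X)$. Then $DU=0$ and $\scal D{X_*}=\scal D{X_*-X}<0$. So $D$ has a unit eigenvector $a$ with eigenvalue $\lambda_{\min}(D)<0$, and $U$ has rank less than $n$. For a unit vector $w\in\ker U$ we have $f(U+taw^\top)=\frac12\cL(X+t^2aa^\top)$. Hence
$$
\lambda_{\min}(\nabla^2f(U))\le\lambda_{\min}(D)<0 .
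$$
\end{remark}

\subsection{Well-posedness}

Along \eqref{GF}, with $D=\nabla\cL(X)$,
\begin{equation}\label{eq:identities}
\frac d{dt}\cL(X)=-2\tr(DXD),\qquad \frac d{dt}\log\det X=-2\tr D .
\end{equation}
Under Assumption~\ref{Ass}, the first identity keeps the solution bounded, so it exists for all $t\ge0$. The second keeps it positive definite at every finite time. A loss of rank can therefore occur only in the limit. There are two simple situations in which it does not occur.

\begin{proposition}\label{P:positive}
Under Assumption~\ref{Ass}, the solution of \eqref{GF} converges to $X_*$ if either
\begin{enumerate}[(i)]
\item it converges, or
\item all its cluster points have rank at least $n-1$.
\end{enumerate}
\end{proposition}

See Subsection~\ref{P:P} for the proof. Part (i) is the known conditional result, in the spirit of \cite{chizat}. Together with \cite{loja}, it covers every analytic loss.

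\subsection{Failure of minimization}

Our first theorem shows that neither condition in Proposition~\ref{P:positive} is automatic, and that $n-1$ cannot be replaced by $n-2$.

\begin{theorem}\label{T:main}
Let $n=6$ and $m\ge6$. There are a strongly convex quadratic $\cL_0$, a $C^\infty$ function $h$ that is bounded together with each of its derivatives, and a closed curve $\Gamma\subset\Sy^6_+$ of matrices of rank $4$ with the following property. For every sufficiently small $\eps>0$, the loss $\cL=\cL_0+\eps h$ satisfies \ref{A1} and \ref{A2}, and:
\begin{enumerate}[(i)]
\item $\cL=\cL^*+\Delta$ on $\Gamma$, for a constant $\Delta>0$. Every $U$ with $UU^\top\in\Gamma$ is a critical point of $f$ with $\lambda_{\min}(\nabla^2f(U))\le-2/3$.
\item There are a nonempty open set $\mathcal O\subset\Sy^6_{++}$ and $\eta_0>0$ such that, for all $X_0\in\mathcal O$ and $\eta\in(0,\eta_0]$, the solutions of \eqref{GF} and \eqref{GD} are bounded and have $\Gamma$ as their set of cluster points. In particular they do not converge, and the loss tends to $\cL^*+\Delta$.
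\end{enumerate}
None of these objects depends on $m$. The gap $\Delta$ does not depend on $\eps$, and $\cL<\cL(0)$ on $\mathcal O$.
\end{theorem}

The proof is in Subsection~\ref{P:main}. The set $\mathcal O$ that it produces is close to the singular matrices. The next theorem removes this restriction.

\begin{theorem}\label{T:compact}
For every compact set $\cK\subset\Sy^6_{++}$ there are a loss satisfying \ref{A1} and \ref{A2} and a closed curve $\Gamma$ of matrices of rank $4$ for which conclusions \textup{(i)} and \textup{(ii)} of Theorem~\ref{T:main} hold with $\mathcal O\supset\cK$.
\end{theorem}

The proof is in Subsection~\ref{P:compact}.

\begin{remark}
The loss in Theorem~\ref{T:compact}, including its condition number, depends on $\cK$. In both theorems the loss is necessarily non-analytic, and near $\Gamma$ it has an exact block symmetry. We make no claim about generic losses.
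\end{remark}

Analyticity restores convergence, but it does not restore a rate.

\begin{corollary}\label{C:rate}
There are constants $\mu,\Lambda,\Delta>0$ and a compact set $\cK_*\subset\Sy^6_{++}$ with the following property. For every $T>0$, some real-analytic loss satisfies \ref{A1} with these constants, has $X_*\in\cK_*$, and gives
$$
\cL(X(T))-\cL^*\ge\Delta/2
$$
along the solution of \eqref{GF} with $X_0=I$.
\end{corollary}

\begin{proof}
Take the loss of Theorem~\ref{T:compact} for $\cK=\{I\}$. Its gap at time $T$ is at least $\Delta$. Its convolution with a centered Gaussian is analytic and has the same Hessian bounds. As the variance tends to zero, the values and gradients converge uniformly. Hence the minimizer, the minimum and the solution on $[0,T]$ converge as well. Take for $\cK_*$ a compact neighborhood of the original minimizer.
\end{proof}

\section{Application to wide two-layer networks}\label{S:networks}

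The columns $u_1,\dots,u_m$ of $U$ are the neurons of the network $x\mapsto\sum_i\scal{u_i}x^2=x^\top Xx$. Increasing their number does not help.

\begin{corollary}\label{C:gauss}
Fix $\alpha>0$ and $\delta\in(0,1)$. There are a loss on $\Sy^6$ satisfying \ref{A1} and \ref{A2} and constants $\Delta,\eta_0>0$ such that the following holds for every $m\ge6$. If $U_0$ has independent $N(0,\alpha^2/m)$ entries, then with probability at least $1-\delta$ the loss tends to $\cL^*+\Delta$, along gradient flow and along gradient descent with every step size $\eta\le\eta_0$.
\end{corollary}

\begin{proof}
For each $m\ge6$ the matrix $X_0$ is almost surely positive definite, and $X_0\to\alpha^2I$ in probability as $m\to\infty$. So one compact set $\cK\subset\Sy^6_{++}$ contains $X_0$ with probability at least $1-\delta$ for all $m$. Apply Theorem~\ref{T:compact}.
\end{proof}

In the mean-field limit the neurons are described by a probability measure $\rho$ on $\RR^n$. The objective is $\mathcal F(\rho)=\frac12\cL(X[\rho])$, where $X[\rho]=\int uu^\top d\rho(u)$. Its Wasserstein gradient flow is
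\begin{equation}\label{eq:mf}
\partial_t\rho_t=\operatorname{div}\big(\rho_t\,\nabla\cL(X[\rho_t])\,u\big).
\end{equation}

\begin{corollary}\label{C:meanfield}
Let $\rho_0$ be a probability measure on $\RR^6$ with $X[\rho_0]$ finite and positive definite. There is a loss satisfying \ref{A1} and \ref{A2} for which the solution of \eqref{eq:mf} has $\lim_{t\to\infty}\mathcal F(\rho_t)>\min\mathcal F$.
\end{corollary}

\begin{proof}
The velocity field is linear in $u$. So $\rho_t$ is the image of $\rho_0$ under the flow of $\dot u=-\nabla\cL(X[\rho_t])u$, and $X[\rho_t]$ solves \eqref{GF}. The minimum of $\mathcal F$ is $\cL^*/2$, attained at the centered Gaussian with covariance $X_*$. Apply Theorem~\ref{T:compact} with $\cK=\{X[\rho_0]\}$.
\end{proof}

\begin{remark}
Here the feature map $u\mapsto uu^\top$ is polynomial and $2$-homogeneous, the loss is smooth and strongly convex, and $\rho_0$ may be uniform on a sphere. This is the setting of \cite[Theorem~3.3]{chizat}, which gives global optimality if $\rho_t$ converges in the Wasserstein distance. That hypothesis therefore cannot be dropped, even if one asks only for convergence of the values.
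\end{remark}

\begin{remark}[Balanced linear networks]
For $\beta=Ww$ with balanced factors and $\cL(\beta_0)<\cL(0)$, gradient flow converges to a minimizer \cite[Section~3]{vega}. The analogous statement with six outputs is false. Extend the loss of Theorem~\ref{T:main} to $\RR^{6\times6}$ by evaluating it on the symmetric part and adding the squared norm of the skew part. Train $\beta=W_2W_1$ from $W_2=W_1^\top=U_0$, with $X_0\in\mathcal O$. This initialization is balanced and its loss is below $\cL(0)$. The factors stay tied, so $\beta$ solves \eqref{GF}. There is no obstruction from the sign of the determinant, since $\beta_0$ and the minimizer are both positive definite.
\end{remark}

\section{Application to least squares}\label{S:cyclic}

The only role of $h$ in Theorem~\ref{T:main} is to keep the trajectory moving along the saddles of $\cL_0$. Cycling through the data can do the same, with no change to the loss. Let $\mathcal A\colon\Sy^6\to\RR^{21}$ be linear and invertible. Consider four noisy batches of measurements of a matrix $X_*$,
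$$
\cL^{(j)}(X)=\tfrac12\|\mathcal A(X-X_*)-\delta\xi_j\|^2,\qquad \xi_1+\dots+\xi_4=0 .
$$
Their average $\cL$ is minimized at $X_*$. The cyclic incremental method applies \eqref{GD} to $\cL^{(1)},\dots,\cL^{(4)}$ in this order, and repeats.

\begin{theorem}\label{T:cyclic}
One can choose $\mathcal A$, $X_*\succ0$, $\xi_1,\dots,\xi_4$ and a closed curve $\Gamma_0$ of matrices of rank $4$, satisfying conclusion \textup{(i)} of Theorem~\ref{T:main}, so that the following holds. For every $\delta>0$ there are $K,\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, there is a nonempty open set $\mathcal O_\eta\subset\Sy^6_{++}$ from which all iterates of the cyclic method stay within distance $K\eta$ of $\Gamma_0$.
\end{theorem}

The proof is in Subsection~\ref{P:cyclic}. The excess loss is thus $\Delta+O(\eta)$ forever, where $\Delta>0$ depends on neither the noise level nor the step size. On the same problem, gradient flow converges to $X_*$ from every $X_0\succ0$.

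\section{Conclusion and Future Work}\label{S:conclusion}

Strong convexity, unlimited width and random initialization do not together guarantee that gradient descent minimizes a factorized loss. In our example, two vanishing eigenvalues have different time warps, and a curve of strict saddles becomes attracting on average. A global convergence theorem for the matrix case must exclude this behavior by an additional hypothesis on the loss or by a change in the algorithm.

Three questions remain. What is the smallest dimension in which failure occurs? Which condition numbers exclude it? Does Theorem~\ref{T:cyclic} have an analogue for independently sampled batches?

\appendix

\section{Preliminaries}\label{S:prelim}

Matrices carry the Frobenius inner product and norm. We split $X\in\Sy^6$ into $3\times3$ blocks,
$$
X=\begin{pmatrix}X_+&C\\ C^\top&X_-\end{pmatrix},
$$
and let $\cN$ be the ten-dimensional manifold on which $C=0$ and both $X_\pm$ are positive semidefinite of rank two. Near $\cN$, let $R(X)\in\cN$ be obtained by setting $C$ and the smallest eigenvalue of each $X_\pm$ to zero. The map $R$ is smooth. If $X\succeq0$ and $R(X)$ lies in a fixed compact subset of $\cN$, then
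\begin{equation}\label{eq:R}
\|X-R(X)\|=O(\det X_++\det X_-+\|C\|).
\end{equation}

The tangent vectors to $\cN$ at $X$ are the matrices $BX+XB$ with $B$ symmetric and block diagonal. We use the metric
$$
\scal{BX+XB}\xi_X=\scal B\xi,\qquad\text{so that}\qquad |BX+XB|_X^2=2\tr(BXB).
$$
Up to a constant, this is the Bures--Wasserstein metric \cite{massart}. If $\nabla\cL$ is block diagonal on $\cN$, then $V_\cL=-\grad(\cL|_\cN)$ on $\cN$. The definition also gives, for $\varrho>0$,
\begin{equation}\label{eq:cone}
\scal X\xi_X=\tfrac12\tr\xi,\qquad \scal\xi{\xi'}_{\varrho X}=\varrho^{-1}\scal\xi{\xi'}_X .
\end{equation}

We need Fermi coordinates along a curve $\gamma(\vp)$ in a compact subset of $\cN$. Suppose that each derivative of $\gamma$ is bounded and that its speed is bounded below. Choose an orthonormal frame $n_1,\dots,n_9$ of $\gamma'^\perp$, parallel for the normal connection, and put
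$$
\Xi(\vp,y)=\exp_{\gamma(\vp)}\Big(\sum_jy_jn_j(\vp)\Big).
$$
For small $|y|$, each derivative of $\Xi$ is bounded uniformly in $\vp$. By the inverse function theorem, $\Xi$ is a diffeomorphism on balls of a fixed radius, with uniform bounds on the inverses. It need not be globally injective. We follow a trajectory by lifting each short step through the local inverse.

\begin{lemma}\label{L:fermi}
Let $u$ be smooth on $\cN$, with $\grad u(\gamma(\vp))=-v(\vp)\gamma'(\vp)$ for all $\vp$. Let $\cH(\vp)$ be the matrix of the Hessian of $u$ at $\gamma(\vp)$ in the frame $(n_j)$. In Fermi coordinates, uniformly in $\vp$,
$$
-\grad u=\big(v(\vp),\,-\cH(\vp)y\big)+O\big(|v(\vp)|\,|y|+|y|^2\big).
$$
\end{lemma}

\begin{proof}
We have $\partial_y(u\circ\Xi)(\vp,0)=0$ for all $\vp$, so the mixed second derivatives vanish at $y=0$. Taylor's formula gives $d(u\circ\Xi)=(-v|\gamma'|^2,\cH y)+O(|y|^2)$. The matrix of the metric is $\Diag(|\gamma'|^2,I)+O(|y|)$.
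\end{proof}

\section{The least squares example}\label{S:example}

The example has two parameters, a small $b\in(0,1/28)$ and a large $M\ge65$, chosen in this order. Let
$$
S=\Diag(1,-1,0),\qquad A_\pm=\big(\tfrac12I\pm\tfrac14S\big)^{1/2},\qquad Y_\pm=A_\pm^{-1}X_\pm A_\pm^{-1}.
$$
Define $Y,Z\in\Sy^3$ by $Y_\pm=Y\pm bZ$. Then $(Y,Z,C)$ are linear coordinates on $\Sy^6$, and $\tr X=\tr Y+\frac b2\scal SZ$. With $Q(Y)=\frac12\|Y\|^2-\frac14(\tr Y)^2$, set
\begin{equation}\label{eq:L0}
\cL_0(X)=Q(Y)+7b\,Q(Z)+\frac M2(\tr X-2)^2+\frac M2\big(\tr Z+2\scal SY\big)^2+M\|C\|^2 .
\end{equation}

\begin{lemma}\label{L:convex}
For large $M$, the quadratic $\cL_0$ is strongly convex. Its minimizer $X_*$ is diagonal and positive definite, and $\tr X_*<3$.
\end{lemma}

\begin{proof}
On the subspace $\{\tr X=0,\ \tr Z+2\scal SY=0\}$ we have $(\tr Y)^2\le\frac{b^2}2\|Z\|^2$ and $(\tr Z)^2\le8\|Y\|^2$. There,
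$$
Q(Y)+7b\,Q(Z)\ge\big(\tfrac12-14b\big)\|Y\|^2+\big(\tfrac72b-\tfrac18b^2\big)\|Z\|^2 ,
$$
and both coefficients are positive. A quadratic form that is positive definite on the common kernel of some linear forms becomes positive definite when a large multiple of their squares is added. This proves strong convexity.

We have $\nabla Q(Y)=Y-\frac12(\tr Y)I$. Substitution shows that the gradient of $\cL_0$ vanishes at
$$
Y=\frac t3I,\qquad Z=-\frac t{84}S,\qquad C=0,\qquad t=2\Big(1-\frac b{84}-\frac1{6M}\Big)^{-1}.
$$
At this point $Y_\pm\succ0$ and $\tr X=t(1-b/84)<3$.
\end{proof}

For a unit vector $\nu\in\RR^3$, put
$$
\Pi_\nu=I-\nu\nu^\top,\qquad c=\nu^\top S\nu,\qquad r=(1-bc^2/4)^{-1}.
$$
Let $X_\nu$ be the matrix with $Y=r\Pi_\nu$, $Z=rc\,\Pi_\nu$ and $C=0$. Its blocks are $r(1\pm bc)A_\pm\Pi_\nu A_\pm$. They have rank two, and their nonzero eigenvalues are at least $1/5$. Also $\tr X_\nu=2$. The set $\cM$ of all $X_\nu$ is an embedded projective plane in $\cN$.

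At $\varrho X_\nu$, with $\varrho>0$, we have $\tr Z+2\scal SY=0$. Since $\nabla Q(\Pi_\nu)=-\nu\nu^\top$, the chain rule shows that $\nabla\cL_0(\varrho X_\nu)$ is block diagonal, with blocks
\begin{equation}\label{eq:D}
D_\pm=-\frac{\varrho r}2(1\pm7c)\,A_\pm^{-1}\nu\nu^\top A_\pm^{-1}+2M(\varrho-1)I .
\end{equation}
The first term annihilates the corresponding block of $X_\nu$. Consequently
\begin{equation}\label{eq:ray}
V_{\cL_0}(\varrho X_\nu)=-4M\varrho(\varrho-1)X_\nu .
\end{equation}
Taking $\varrho=1$, and using $Q(\Pi_\nu)=0$, $r\ge1$ and $|A_\pm^{-1}\nu|^2\ge4/3$, we obtain
\begin{equation}\label{eq:saddles}
\cL_0(X)=0,\qquad\nabla\cL_0(X)X=0,\qquad\lambda_{\min}(\nabla\cL_0(X))\le-\tfrac23\qquad(X\in\cM).
\end{equation}
In particular $\Delta:=-\cL_0(X_*)>0$. The points of $\cM$ are saddles of the factorized problem, but they are stable within $\cN$.

\begin{lemma}\label{L:growth}
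There is $c_0>0$ such that $\cL_0(X)\ge c_0\dist(X,\cM)^2$ for all $X\in\cN$ near $\cM$.
\end{lemma}

\begin{proof}
Write $Y_\pm=p_\pm\Pi_\pm+d_\pm u_\pm u_\pm^\top$. Here $\Pi_\pm$ projects onto the range of $Y_\pm$, the vector $u_\pm$ is a unit vector in this range, $p_\pm>0$ and $d_\pm\ge0$. Then $Q(Y_\pm)=d_\pm^2/4$. Since $\scal{\Pi_+}{\Pi_-}=2-\frac12\|\Pi_+-\Pi_-\|^2$, the cross term satisfies
$$
\mathcal B:=\scal{Y_+}{Y_-}-\tfrac12\tr Y_+\tr Y_-\le\tfrac12d_+d_--\tfrac12p_+p_-\|\Pi_+-\Pi_-\|^2 .
$$
With $k=\frac7{4b}-\frac14>0$, it follows that
\begin{align*}
Q(Y)+7b\,Q(Z)&=\big(k+\tfrac12\big)\big(Q(Y_+)+Q(Y_-)\big)-k\mathcal B\\
&\ge\tfrac18(d_+^2+d_-^2)+\tfrac k2\,p_+p_-\|\Pi_+-\Pi_-\|^2 .
\end{align*}
Thus $\cL_0(X)=t^2$ for some $t\ge0$. Near $\cM$ the numbers $p_\pm$ are bounded above and away from zero. Hence $d_\pm$, $\|\Pi_+-\Pi_-\|$ and the two affine expressions squared in \eqref{eq:L0} are all $O(t)$.

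So $X$ is within $O(t)$ of a matrix with $Y=p\,\Pi_\nu$ and $Z=z\,\Pi_\nu$, where $\Pi_\nu=\Pi_+$. At this matrix the two expressions are $2p-\frac b2cz-2$ and $2z-2cp$, and they are again $O(t)$. This affine system in $(p,z)$ has determinant $4-bc^2\ge3$ and vanishes at $(r,rc)$. Therefore $\|X-X_\nu\|=O(t)$.
\end{proof}

Let $\sX(\vp,s)=X_\nu$ for $\nu=(\cos\vp,\sin\vp,s)/\sqrt{1+s^2}$, and let $\Gamma_s$ be the closed curve $\{\sX(\vp,s):\vp\in\RR\}$. For $s=0$ we have $c=\cos2\vp$ and $|A_\pm^{-1}\nu|^2=\frac43(2\mp\cos2\vp)$. The latter are the time warps of Example~\ref{ex:clocks}. Define
$$
g_\pm(\vp)=-\tfrac23(1\pm7\cos2\vp)(2\mp\cos2\vp).
$$
Then $|g_\pm|\le12$, and \emph{both functions have mean} $-\frac23(2-\frac72)=1$. We fix periodic functions $a_\pm\ge0$ with $a_\pm'=g_\pm-1$.

By \eqref{eq:D}, we can choose $b$ so small, independently of $M$, that $|\tr D_\pm-g_\pm(\vp)|\le1/16$ at $\sX(\vp,s)$ for all $\vp$ and $s\in\{0,b\}$. At these points $D_\pm+MX_\pm$ has the eigenvalue $\tr D_\pm$, and its other two eigenvalues are at least $M/5\ge13$. Hence
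\begin{equation}\label{eq:rates}
\lambda_{\min}(D_\pm+MX_\pm)=\tr D_\pm\ge g_\pm(\vp)-\tfrac1{16}\qquad\text{at }\sX(\vp,s),\ s\in\{0,b\}.
\end{equation}

Finally, for $\nu=(1,1,0)/\sqrt2$ we have $c=0$ and $\Pi_\nu S\Pi_\nu=0$. The nonzero eigenvalues of $A_\pm\Pi_\nu A_\pm$ are those of $\Pi_\nu A_\pm^2\Pi_\nu=\frac12\Pi_\nu$. So
\begin{equation}\label{eq:P}
\sX(\pi/4,0)=\tfrac12P,\qquad\text{where $P$ is an orthogonal projector of rank $4$.}
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{P:positive}}\label{P:P}

The set $\omega$ of cluster points is compact and invariant, and $\cL$ is constant on it. By \eqref{eq:identities}, $DX=0$ on $\omega$, where $D=\nabla\cL(X)$. Suppose that $\omega\neq\{X_*\}$. Then $X_*\notin\omega$, and by Remark~\ref{R:saddle} the matrix $D$ has a negative eigenvalue at every point of $\omega$.

In case (ii), $DX=0$ forces $D$ to have rank one, so $\tr D<0$ on $\omega$. By compactness and \eqref{eq:identities}, $\det X(t)\to\infty$. This contradicts boundedness.

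In case (i), $D(t)$ converges to a matrix with least eigenvalue $-\lambda<0$. Let $\Pi$ be the corresponding spectral projector. Choose $\lambda'\in[0,\lambda)$ so that the other eigenvalues are at least $-\lambda'$, and put $J(u)=|\Pi u|^2-|u-\Pi u|^2$. Solutions of $\dot u=-D(t)u$ satisfy
$$
\dot J\ge(\lambda+\lambda')J+(\lambda-\lambda'-o(1))|u|^2 .
$$
So a solution with $J>0$ at a sufficiently late time is unbounded. But the columns of $U(t)$ are bounded and span all solutions, since $U_0$ has rank $n$. This is again a contradiction.\qed

\subsection{Contraction towards $\cN$}

The next lemma turns the positive means of $g_\pm$ into a contraction. It will be used for Theorems~\ref{T:main} and~\ref{T:cyclic}. A hat denotes the value after one step.

Let $s\in\{0,b\}$ and $\cL=\cL_0+\ell(X_+,X_-)$, where $\ell$ is smooth and $\nabla\ell=0$ on $\Gamma_s$. Let $T_\tau$ be one of the following maps:
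\begin{itemize}
\item one step of \eqref{GD} for $\cL$, with $\tau=\eta$;
\item four successive steps for the losses $\cL+\scal{B_j}{\cdot}$, with $\tau=4\eta$, where $B_1,\dots,B_4$ are fixed block diagonal matrices with sum zero.
\end{itemize}
For $X\succeq0$ and $w=(w_+,w_-)$ with $w_\pm\ge0$, define
$$
E(X,w)=e^{2w_+}\det X_++e^{2w_-}\det X_-+e^{w_++w_-}\|C\| .
$$

\begin{lemma}\label{L:contract}
There is $\kappa>0$ with the following property. Let $X\succeq0$ and $\widehat X=T_\tau(X)$. Suppose that $\tau$, $\|X-\sX(\vp,s)\|$ and $E=E(X,w)$ are at most $\kappa$, and that $\widehat w_\pm\ge0$ satisfy
\begin{equation}\label{eq:weights}
\big|\widehat w_\pm-w_\pm-\tau(g_\pm(\vp)-1)\big|\le\tau/8 .
\end{equation}
Then
$$
E(\widehat X,\widehat w)\le(1-\tau)E,\qquad R(\widehat X)=T_\tau(R(X))+O(\tau E).
$$
\end{lemma}

\begin{proof}
In both cases $T_\tau(X)=X+\tau V_\cL(X)+\tau^2W(X,\tau)$ with $W$ smooth. The diagonal blocks $D_\pm$ of $\nabla\cL$ do not depend on $C$, and its upper right block is $MC$. So the upper right block of $V_\cL$ is $-(H_+C+CH_-)$, where $H_\pm=D_\pm+MX_\pm$.

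Conjugation by $\Diag(I,-I)$ changes the sign of $C$ and commutes with $T_\tau$. Hence the diagonal blocks of $V_\cL+\tau W$ are even in $C$, and the off-diagonal blocks are odd. When $C=0$, a gradient step with blocks $D_\pm$ multiplies $\det X_\pm$ by $\det(I-\eta D_\pm)^2$. It follows that
\begin{align*}
\widehat C&=C-\tau(H_+C+CH_-)+O(\tau^2\|C\|),\\
\det\widehat X_\pm&=\big(1-2\tau\tr D_\pm+O(\tau^2)\big)\det X_\pm+O(\tau\|C\|^2).
\end{align*}
For small $\kappa$, by \eqref{eq:rates} and continuity, both $\tr D_\pm$ and $\lambda_{\min}(H_\pm)$ are at least $g_\pm(\vp)-1/8$. In particular
$$
\|\widehat C\|\le\big(1-\tau(g_++g_--\tfrac14)+O(\tau^2)\big)\|C\| .
$$
Multiply these estimates by the new weights. By \eqref{eq:weights}, the terms in $g_\pm(\vp)$ cancel. Since $e^{2w_\pm}\|C\|^2\le E^2$, we get
$$
E(\widehat X,\widehat w)\le\big(1-\tfrac32\tau+O(\tau^2)\big)E+O(\tau E^2),
$$
which is at most $(1-\tau)E$ for small $\kappa$.

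For the second claim, the map $(X,\tau)\mapsto\tau^{-1}\big(R(T_\tau X)-R(X)\big)$ is smooth up to $\tau=0$. Compare its values at $X$ and $R(X)$, using \eqref{eq:R} and the fact that $T_\tau(R(X))\in\cN$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{P:main}

\noindent\textbf{A spiral valley on $\cM$.}
For $\vp\ge3/4$, let
$$
\bar s(\vp)=b\Big(1-\frac\pi{4\vp}\Big),\qquad\gamma(\vp)=\sX(\vp,\bar s(\vp)),\qquad\Gamma=\Gamma_b .
$$
The curve $\gamma$ passes through $\frac12P$ at $\vp=\pi/4$ and spirals towards $\Gamma$. It satisfies the conditions of Appendix~\ref{S:prelim}. Using the metric of $\cN$, define
$$
\psi_0(\vp)=\int_\vp^\infty e^{-2\sqrt t}\,|\gamma'(t)|^2\,dt,\qquad
\psi_1(\vp)=-e^{-2\sqrt\vp}\,\scal{\gamma'(\vp)}{\partial_s\sX(\vp,\bar s(\vp))}_{\gamma(\vp)} .
$$
Let $\zeta_1$ be smooth, supported in $(3/4,\infty)$ and equal to $1$ near $[\pi/4,\infty)$. Let $\zeta_2$ be smooth, supported in $[-1/10,1/10]$ and equal to $1$ near $0$. With $\sigma=s-\bar s(\vp)$, put
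$$
\widetilde\psi(\vp,s)=\zeta_1(\vp)\,\zeta_2(\vp^2\sigma/b)\Big(\psi_0(\vp)+\psi_1(\vp)\sigma+\tfrac12e^{-\sqrt\vp}\sigma^2\Big).
$$

The map $\sX$ covers $\cM$ minus a point, with deck transformations $(\vp,s)\mapsto(\vp+j\pi,(-1)^js)$. Let $\psi$ be the sum of the translates of $\widetilde\psi$ under these maps. Each derivative of $\widetilde\psi$ is bounded by a polynomial in $\vp$ times $e^{-\sqrt\vp}$. So the series converges locally uniformly with all derivatives. It vanishes for $|s|\ge b$. Thus $\psi$ is a smooth function on $\cM$, and it vanishes to infinite order on $\Gamma$.

The translates have disjoint supports, because
$$
|\bar s(\vp)-(-1)^j\bar s(\vp+j\pi)|\ge\frac b{3\vp^2}\qquad(\vp\ge3/4,\ j\ge1).
$$
Hence $\psi$ coincides with $\widetilde\psi$ near each point of the spiral. The choice of $\psi_0$ and $\psi_1$ gives
\begin{equation}\label{eq:gradpsi}
\grad_\cM\psi(\gamma(\vp))=-e^{-2\sqrt\vp}\gamma'(\vp)\qquad(\vp\ge\pi/4).
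\end{equation}

\medskip\noindent\textbf{The loss.}
Let $\pi_0$ be the nearest-point projection onto $\cM$ in the Riemannian manifold $\cN$, and put $\pi_1(X)=\pi_0(2X/\tr X)$. Since the trace is constant on $\cM$, \eqref{eq:cone} shows that $X\perp T_X\cM$. So the differential of $\pi_1$ at $X\in\cM$ is the orthogonal projection onto $T_X\cM$.

The function $\psi\circ\pi_1\circ R$ depends only on $(X_+,X_-)$. It is smooth near the compact set $\{\varrho X:X\in\cM,\ 1\le\varrho\le10\}$. Multiply it by a compactly supported cutoff in $(X_+,X_-)$ that equals $1$ near this set and vanishes near $0$ and $X_*$. The result is $h$.

For small $\eps\in(0,1]$, the loss $\cL=\cL_0+\eps h$ satisfies \ref{A1} and has minimizer $X_*$. Both $h$ and $\nabla h$ vanish on $\Gamma$. Conclusion (i) now follows from \eqref{eq:saddles} and Remark~\ref{R:saddle}. From here on $\eps$ is fixed, and constants may depend on it.

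\medskip\noindent\textbf{The vector field near the spiral.}
Put $v(\vp)=\eps e^{-2\sqrt\vp}$. By \eqref{eq:saddles} and \eqref{eq:gradpsi}, $\grad(\cL|_\cN)=-v\gamma'$ along $\gamma$. So Lemma~\ref{L:fermi} applies. We claim that, for some $c_1>0$ and all large $\vp$,
\begin{equation}\label{eq:hess}
\cH(\vp)\succeq c_1e^{-\sqrt\vp}I .
\end{equation}
Let $\xi\perp\gamma'(\vp)$ be a unit vector, and let $\xi^\perp$ be its component normal to $\cM$. By Lemma~\ref{L:growth}, the Hessian of $\cL_0|_\cN$ on $\xi$ is at least a positive constant times $|\xi^\perp|^2$. The first two derivatives of $\psi_0$, as well as $\psi_1$ and $\psi_1'$, are $O(e^{-2\sqrt\vp})$. So the Hessian of $h|_\cN$ on $\xi$ is
$$
e^{-\sqrt\vp}\big(d\sigma[\xi-\xi^\perp]\big)^2+O(e^{-2\sqrt\vp}).
$$
On $T\cM$, the form $d\sigma$ has kernel $\RR\gamma'$ and norm bounded below. Therefore $|\xi^\perp|^2+(d\sigma[\xi-\xi^\perp])^2$ is bounded below, and \eqref{eq:hess} follows.

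\medskip\noindent\textbf{A trapping region.}
Let $w_\pm(\vp)=a_\pm(\vp)/v(\vp)$. For a large $\vp_1$, let $\cT$ be the set of $X\succeq0$ near $\cN$ for which there exist $\vp$ and $y$ with
\begin{equation}\label{eq:trap}
R(X)=\Xi(\vp,y),\qquad\vp>\vp_1,\qquad|y|<v(\vp),\qquad E(X,w(\vp))<v(\vp)^2 .
\end{equation}
This set is nonempty and relatively open in $\Sy^6_+$. By \eqref{eq:R}, its points satisfy $\|X-\gamma(\vp)\|=O(v(\vp))$. We show that it is invariant under \eqref{GD}, for large $\vp_1$ and all small $\eta$. All constants below are independent of $\vp$ and $\eta$.

Let $X\in\cT$, and write $v=v(\vp)$, $\bar X=R(X)$ and $D=\nabla\cL(\bar X)$. Lemma~\ref{L:fermi} gives $|V_\cL(\bar X)|_{\bar X}=O(v)$. Hence
$$
\|D\bar XD\|\le\tr(D\bar XD)=\tfrac12|V_\cL(\bar X)|^2_{\bar X}=O(v^2).
$$
We have $T_\eta(\bar X)=\bar X+\eta V_\cL(\bar X)+\eta^2D\bar XD$. The second claim of Lemma~\ref{L:contract}, whose proof does not use \eqref{eq:weights}, then gives $R(\widehat X)=\bar X+\eta V_\cL(\bar X)+O(\eta v^2)$. In Fermi coordinates,
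\begin{equation}\label{eq:step}
\widehat\vp=\vp+\eta v+O(\eta v^2),\qquad\widehat y=(I-\eta\cH(\vp))y+O(\eta v^2).
\end{equation}
In particular $\widehat\vp>\vp$. Since $v'/v=-\vp^{-1/2}$, also $v(\widehat\vp)\ge(1-2\eta v)v$.

The matrices $\cH(\vp)$ are bounded, so for small $\eta$ the estimate \eqref{eq:hess} gives
$$
|\widehat y|\le\big(1-\eta c_1e^{-\sqrt\vp}+O(\eta v)\big)v<v(\widehat\vp).
$$
The last inequality holds for large $\vp_1$, because $v=o(e^{-\sqrt\vp})$.

Next, $w_\pm'=(g_\pm-1+a_\pm\vp^{-1/2})/v$. By \eqref{eq:step},
$$
w_\pm(\widehat\vp)-w_\pm(\vp)=\eta\big(g_\pm(\vp)-1+O(\vp^{-1/2})\big),
$$
so \eqref{eq:weights} holds for large $\vp_1$. The other hypotheses of Lemma~\ref{L:contract} hold too, since $\|X-\sX(\vp,b)\|=O(1/\vp)$. We conclude that
$$
E(\widehat X,w(\widehat\vp))<(1-\eta)v^2\le v(\widehat\vp)^2 .
$$
Thus $\widehat X\in\cT$.

\medskip\noindent\textbf{Asymptotic behavior.}
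For $X_0\in\cT$ we have obtained numbers $\vp_k$ with
$$
\|X_k-\gamma(\vp_k)\|\le Kv(\vp_k),\qquad\tfrac12\eta v(\vp_k)\le\vp_{k+1}-\vp_k\le2\eta v(\vp_k),
$$
where $K$ does not depend on $\eta$. So $\vp_k\to\infty$, with increments tending to zero. The set of cluster points of $(X_k)$ is therefore exactly $\Gamma$.

As $\eta\to0$, the iterates converge to the solution of \eqref{GF} on bounded time intervals. The piecewise linear interpolants of $k\eta\mapsto\vp_k$ are uniformly Lipschitz. Along a subsequence they converge to a Lipschitz function $\vp(t)$ with $\dot\vp\ge v(\vp)/2$ almost everywhere and $\|X(t)-\gamma(\vp(t))\|\le Kv(\vp(t))$. So the flow has the same cluster set.

Increase $\vp_1$ so that all these trajectories satisfy $\tr X<3$ and $\cL(X)<\cL(0)=2M$. Then $\mathcal O=\cT\cap\Sy^6_{++}$ is nonempty and open, and it has the required properties.\qed

\subsection{Proof of Theorem~\ref{T:compact}}\label{P:compact}

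Let $\cL$ and $\cT$ be as in the preceding proof. We add a convex penalty that drives a large multiple of $\cK$ into $\cT$ and then becomes inactive. With $P$ as in \eqref{eq:P} and $\bar P=I-P$, put
$$
\Psi(X)=\|X\|+\scal{\bar P}X .
$$
This function is convex and positively homogeneous. On $\Sy^6_+$ it satisfies $\|X\|\le\Psi(X)\le2\tr X$.

\medskip\noindent\textbf{An orbit that enters the trap.}
By \eqref{eq:cone}, \eqref{eq:ray} and \eqref{eq:gradpsi}, the solution of \eqref{GF} from $5P=10\gamma(\pi/4)$ is $X(t)=\varrho(t)\gamma(\vp(t))$, where
$$
\dot\varrho=-4M\varrho(\varrho-1),\qquad\dot\vp=v(\vp)/\varrho,\qquad\varrho(0)=10,\quad\vp(0)=\pi/4 .
$$
Here $\varrho-1$ decays exponentially, while $\vp(t)\to\infty$ and $\vp(t)\le1+t$. So $\varrho-1=o(v(\vp))$. Since $E=0$ on $\cN$, we get $X(T)\in\cT$ for some $T$.

Along this orbit $\Psi(X(0))=10$. We have $\Psi(\gamma)\ge\|\gamma\|\ge1$, because $\gamma$ has rank $4$ and trace $2$. As long as $\varrho\ge2$,
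$$
\frac d{dt}\Psi(X)=\dot\varrho\,\Psi(\gamma)+v\,(\Psi\circ\gamma)'\le-8M+O(\eps),
$$
with a constant independent of $\eps$. This is negative if $\eps$ was chosen small enough. Once $\varrho\le2$, we have $\Psi\le8$. So $\Psi(X(t))<10$ for all $t>0$.

By the Cauchy--Schwarz inequality and homogeneity, on $\Sy^6_+\setminus\{0\}$,
\begin{equation}\label{eq:dPsi}
\scal{\nabla\Psi}{V_\Psi}=-2\tr(\nabla\Psi\,X\,\nabla\Psi)\le-\frac{2\Psi^2}{\tr X}\le-\frac2{\sqrt6}\Psi .
\end{equation}
By continuity, there are constants $c_2,c_3>0$ and a ball $\mathbb B$ of radius $r_0$ about $5P$ such that:
\begin{enumerate}[(a)]
\item on $\mathbb B$, both $V=V_\cL$ and $V=V_\Psi$ satisfy $\scal{\nabla\Psi}V\le-c_2$ and $\|V\|\le c_3$;
\item the flow of $V_\cL$ from any $X\succeq0$ in $\mathbb B\cap\{\Psi=10\}$ stays in $\{\Psi\le10\}$ up to time $T$, and lies in $\cT$ at time $T$.
\end{enumerate}
Fix $\delta\in(0,1)$ with $\delta<r_0/4$ and $c_3\delta/c_2<r_0/2$.

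\medskip\noindent\textbf{The flow of the penalty.}
Along $\dot X=V_\Psi(X)$, the inverse $W=X^{-1}$ solves
$$
\dot W=\frac2{\|X\|}I+\bar PW+W\bar P .
$$
Hence $W(t)=e^{t\bar P}W(0)e^{t\bar P}+\omega P+\widetilde\omega\bar P$, where $\omega=\int_0^t2/\|X\|$ and $\widetilde\omega\ge0$. Suppose that $\alpha_1I\preceq W(0)\preceq\alpha_2I$, and put $z=\alpha_2+\omega$. Inverting the resulting bounds on $W(t)$ gives
$$
\frac Pz\preceq X\preceq\frac P{\alpha_1+\omega}+\frac{e^{-2t}}{\alpha_1}\bar P .
$$
The lower bound yields $\|X\|\ge2/z$. So $\dot z\le z$, and $e^{-t}\le\alpha_2/z$. Also $\alpha_1+\omega\ge\alpha_1z/\alpha_2$. Therefore
\begin{equation}\label{eq:funnel}
0\preceq X-\frac Pz\preceq\frac{\alpha_2^2}{\alpha_1z^2}I .
\end{equation}

Now start from $\lambda\cK$, with $\lambda$ large. Then $\Psi>11$ initially, and we may take $\alpha_2^2/\alpha_1=O(1/\lambda)$. By \eqref{eq:dPsi}, each orbit crosses the level $\Psi=10+\delta$ transversally. At the crossing $2/z\le\|X\|\le11$. Since $\Psi(P/z)=2/z$, \eqref{eq:funnel} shows that the crossing point is $(5+\delta/2)P+O(1/\lambda)$. Fix $\lambda$ so that all crossing points are within $r_0/3$ of $5P$.

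\medskip\noindent\textbf{The penalized loss.}
Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi'=1$ on $[1,\infty)$. Put
$$
\widetilde\cL=\cL+N\chi(\Psi-10).
$$
The penalty is convex and vanishes near the origin. Away from the origin, $\Psi$ is smooth with bounded first and second derivatives. So $\widetilde\cL$ satisfies \ref{A1}. It equals $\cL$ near every $X\succeq0$ with $\tr X\le3$. Hence it has the same minimizer as $\cL$, the same behavior on $\Gamma$, and the same trajectories from $\cT$.

On $\{\Psi\ge10+\delta/2\}$, the field $V_{\widetilde\cL}$ is a positive multiple of
$$
V_\Psi+\frac{V_\cL}{N\chi'(\Psi-10)},
$$
which tends to $V_\Psi$ uniformly on compact sets as $N\to\infty$. So for large $N$, every orbit of $V_{\widetilde\cL}$ from $\lambda\cK$ reaches the level $10+\delta$ within $r_0/2$ of $5P$. Since $V_{\widetilde\cL}$ is $V_\cL$ plus a nonnegative multiple of $V_\Psi$, property (a) shows that the orbit then reaches the level $10$ in finite time, after a further length of at most $c_3\delta/c_2$. It is still in $\mathbb B$ at that moment. By (b), it enters $\cT$.

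The set $\cT$ is relatively open in $\Sy^6_+$, and \eqref{GD} converges to \eqref{GF} on bounded time intervals, locally uniformly in the initialization. By compactness, there are an open neighborhood of $\lambda\cK$ in $\Sy^6_{++}$ and $\eta_0>0$ such that the flow, and gradient descent with $\eta\le\eta_0$, enter $\cT$ from every point of this neighborhood.

Finally, take the loss $X\mapsto\lambda^{-1}\widetilde\cL(\lambda X)$. Its gradient at $X$ is $\nabla\widetilde\cL(\lambda X)$, so its trajectories are those of $\widetilde\cL$ divided by $\lambda$. It satisfies the theorem with the curve $\lambda^{-1}\Gamma$.\qed

\subsection{Proof of Theorem~\ref{T:cyclic}}\label{P:cyclic}

\noindent\textbf{The data.}
Additive constants in the losses are irrelevant. Let
$$
\cL=\cL_0+\tfrac12(Y_{13}^2+Y_{23}^2).
$$
The new term and its gradient vanish at $X_*$ and on $\Gamma_0$. So $\cL$ is a strongly convex quadratic with minimizer $X_*$, and \eqref{eq:saddles} holds for it on $\Gamma_0$. On $\cM$ the new term equals $\frac12r^2\nu_3^2(1-\nu_3^2)$. Together with Lemma~\ref{L:growth}, this shows that $\cL|_\cN$ grows quadratically away from $\Gamma_0$. Thus Lemma~\ref{L:fermi} applies to $\gamma(\vp)=\sX(\vp,0)$, with $v=0$ and $\cH\succeq c_4I$ for some $c_4>0$.

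Let $S'=e_1e_2^\top+e_2e_1^\top$, and set
$$
B_1=-B_3=\Diag(S,S),\qquad B_2=-B_4=\Diag(S',S').
$$
Choose $\mathcal A$ with $\mathcal A^*\mathcal A=\nabla^2\cL$, and $\xi_j$ with $\mathcal A^*\xi_j=-B_j$. Then $\cL^{(j)}=\cL+\delta\scal{B_j}\cdot$ up to a constant. Let $T_\tau$, with $\tau=4\eta$, be one cycle.

\medskip\noindent\textbf{The drift along $\Gamma_0$.}
Put $u=(-\sin\vp,\cos\vp,0)^\top$. Then $\gamma(\vp)=UU^\top$, where $U=U(\vp)\in\RR^{6\times4}$ is block diagonal with blocks
$$
\sqrt{r(1\pm bc)}\;[\,A_\pm u,\ A_\pm e_3\,].
$$
The matrix $U^\top U'$ is diagonal, hence symmetric. As each block of $U$ has full column rank, $U'=BU$ for a symmetric block diagonal $B$. By the definition of the metric,
\begin{equation}\label{eq:lift}
\scal{\gamma'}{\widetilde UU^\top+U\widetilde U^\top}_\gamma=2\scal{U'}{\widetilde U}
\end{equation}
for every block diagonal $\widetilde U$.

Since $\nabla f(U)=0$, the $j$th batch has gradient $\delta B_jU$ at $U$. The standard second-order expansion of a cycle (see, e.g., \cite{smith}) sends $U$ to
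$$
U+\eta^2\sum_{i<j}\big(\nabla^2f(U)[\delta B_iU]+\delta^2B_jB_iU\big)+O(\eta^3).
$$
Differentiating $\nabla f(U(\vp))=0$ gives $\nabla^2f(U)[U']=0$. So the Hessian terms are orthogonal to $U'$. By \eqref{eq:lift}, a cycle started at $\gamma(\vp)$ increases the first Fermi coordinate by $\eta^2\delta^2k(\vp)+O(\eta^3)$, where
$$
k(\vp)=\frac{\scal{\Omega U}{U'}}{\|U'\|^2},\qquad\Omega=\sum_{i<j}B_jB_i=B_2B_1-B_1B_2-B_1^2-B_2^2 .
$$
In each block, $\Omega$ annihilates $e_3$ and acts on the plane of $e_1,e_2$ as $2(J-I)$, where $J$ is the rotation by $\pi/2$. On this plane $\det A_\pm=\sqrt3/4$. Also $u'=Ju$ and $A_+^2+A_-^2=I$. At $b=0$ we therefore get $\|U'\|=1$ and $k=\sqrt3$. The function $k$ does not involve $M$ or $\delta$. So we may assume that $b$ was chosen small enough that $|k/\sqrt3-1|\le1/200$.

\medskip\noindent\textbf{A trapping region.}
Put $v_\eta=\sqrt3\,\delta^2\eta/4$ and $w_\pm(\vp)=a_\pm(\vp)/v_\eta$. Let $\cT_\eta$ be the set of $X\succeq0$ near $\cN$ for which there exist $\vp$ and $y$ with
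$$
R(X)=\Xi(\vp,y),\qquad|y|<K_1\eta,\qquad E(X,w(\vp))<\eta^2 .
$$
On $\cN$, in Fermi coordinates, a cycle is the identity plus $4\eta V_\cL$, plus $\eta^2$ times a map with bounded values and derivatives, plus $O(\eta^3)$. For $X\in\cT_\eta$, Lemma~\ref{L:fermi} and the second claim of Lemma~\ref{L:contract} give
$$
\widehat\vp=\vp+\eta^2\delta^2k(\vp)+O(\eta^3),\qquad|\widehat y|\le(1-4c_4\eta)K_1\eta+K_0\eta^2+O(\eta^3).
$$
Here $K_0>0$ is independent of $K_1$, while the remainders may depend on it. Take $K_1=K_0/c_4$. Then $|\widehat y|<K_1\eta$ for small $\eta$. Moreover,
$$
w_\pm(\widehat\vp)-w_\pm(\vp)=\tau\Big((g_\pm(\vp)-1)\frac{k(\vp)}{\sqrt3}+O(\eta)\Big).
$$
Since $|g_\pm-1|\le13$ and $13/200<1/8$, condition \eqref{eq:weights} holds for small $\eta$. Lemma~\ref{L:contract} then gives $E(\widehat X,w(\widehat\vp))<\eta^2$.

Thus $\cT_\eta$ is invariant under a cycle. Its points, and the intermediate iterates of each cycle, are within $O(\eta)$ of $\Gamma_0$. The set $\mathcal O_\eta=\cT_\eta\cap\Sy^6_{++}$ is nonempty and open, which completes the proof.\qed

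\end{document}
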